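\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,float}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Quadratic Speedup in the Number of Updated Blocks for Linearly Constrained Separable Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized block-coordinate descent minimizes a sum of $N$ convex costs under a resource constraint by letting a random group of $\tau$ agents take a gradient step at each iteration. Its speedup is linear in $\tau$. We show that if the group minimizes its joint cost instead, the speedup is quadratic until $\tau$ reaches the condition number $\kappa$. In the worst case, an iteration removes an expected fraction of exactly $\big(\frac{N}{\tau}+\frac{\kappa(N-\tau)}{\tau(\tau-1)}\big)^{-1}$ of the optimality gap. For $\tau\le N/2$, an explicit step with $\tau$ gradient and $\tau$ proximal evaluations attains the same order, and we determine the order of the worst-case rate for every list of Lipschitz constants. All costs but one may be nonsmooth. We also determine how the rate depends on the number of goods, and give versions for convex costs and with acceleration. The analysis supplements an identity of Fang, Xu, and Ying for the mean of a random projection with a variance bound in which the individual Lipschitz constants cancel.
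\end{abstract}

\section{Introduction}

A randomized block-coordinate descent (RBCD) method changes only a few randomly selected blocks of variables at a time. Its complexity was established by Nesterov \cite{Nesterov12} and sharpened by Lu and Xiao \cite{LuXiao}. When $\tau$ blocks are updated together, the standard theory reduces the number of iterations by a factor of at most $\tau$ \cite{RT16}, so the total work does not decrease. For problems without coupled constraints, larger gains are known when the blocks are updated jointly and the curvature matrix is favorable; see Qu et al.\ \cite{SDNA} and Rodomanov and Kropotov \cite{RK}.

We study the resource allocation problem
\begin{equation}\label{eq:problem}
\min_{x_1,\dots,x_N\in\R^n}\ f(x):=f_1(x_1)+\dots+f_N(x_N)
\qquad\text{s.t.}\qquad x_1+\dots+x_N=0,
\end{equation}
in which $x_i$ is the bundle of $n$ goods held by agent $i$. Necoara, Nesterov, and Glineur \cite{NNG} select a group of $\tau$ agents with probability proportional to the sum of their inverse Lipschitz constants and take a projected gradient step within the group. They obtain a speedup linear in $\tau$, and note that this is the same as for separable problems without the constraint. Fang, Xu, and Ying \cite{FXY} improved the bounds for $\tau=2$. Their key lemma says that, under this distribution, the projection onto the trades of the selected pair is on average a multiple of the identity. Composite objectives are treated in \cite{NP,Reddi} and acceleration in \cite{NT}. Reallocation by solving local subproblems is studied in \cite{FR,WMJ}; the rates in \cite{FR} come from comparing such a trade with a gradient step.

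In the exchange interpretation of \eqref{eq:problem}, agents who meet have no reason to stop after one gradient step. This suggests a question. \emph{What fraction of the gains from trade in the whole economy can a random group realize on its own, and how does this fraction depend on the size of the group?}

We answer this question, exactly for equal Lipschitz constants and up to an absolute factor for arbitrary ones. The fraction grows like $\tau^2$ until $\tau$ reaches the condition number. The reason is that the desired trades of $\tau$ random agents nearly cancel. Their sum has size about $\sqrt\tau$, and it can be divided among $\tau$ agents. Smoothness is needed only to pay for this small correction, which can be assigned mostly to the smoothest members. Lemma \ref{lem:variance} makes this precise by bounding the conditional variance of the projection whose mean was computed in \cite{FXY}. We also show that the group need not solve its subproblem: $\tau$ gradient and $\tau$ proximal evaluations suffice.

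A reduction of a condition number $\kappa$ to $\kappa/\tau$ by random samples of size $\tau$ is known in other settings. It appears in stability bounds for smooth nonnegative losses \cite[Chapter 13]{SSBD}, and in the communication complexity of variance-reduced methods with a central server \cite{LLMY}. Our methods, like those of \cite{NNG,FXY}, keep every iterate feasible and maintain no global variable. Methods that maintain a global price and give up feasibility, such as \cite{Defazio} applied to the dual of \eqref{eq:problem}, can use fewer oracle calls, and we do not claim to improve on them.

Section \ref{sec:main} states the algorithms and theorems and compares them with earlier bounds. Section \ref{sec:proofs} contains three lemmas followed by the proofs. Section \ref{sec:conclusions} lists some open questions.

\section{Main results}\label{sec:main}

Let $S=\{x\in\R^{nN}:\sum_ix_i=0\}$, and let $\|\cdot\|$ be the Euclidean norm. Write $X^*$ for the solution set of \eqref{eq:problem}, $f^*$ for the optimal value, and $\Delta(x)=f(x)-f^*$. Fix $2\le\tau\le N-1$. A \emph{group} is a $\tau$-element subset of $\{1,\dots,N\}$.

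\begin{assumption}\label{ass}
Each $f_i:\R^n\to\R\cup\{+\infty\}$ is proper, closed, and $\mu_i$-strongly convex with $\mu_i\ge0$, and is assigned a constant $L_i\in(0,\infty]$. If $L_i<\infty$, then $f_i$ is finite and has an $L_i$-Lipschitz gradient. At least one $L_i$ is finite. The set $X^*$ is nonempty, and the initial point $x^0\in S$ has $f(x^0)<\infty$.
\end{assumption}

An agent with $L_i=\infty$ may thus have a nonsmooth cost and private convex constraints. Put
\[
\mu=\min_i\mu_i,\qquad w_i=\frac1{L_i},\qquad W_T=\sum_{i\in T}w_i,\qquad W=\sum_{i=1}^Nw_i,\qquad q=\frac{\tau-1}{N-1}.
\]
Groups are drawn independently from the distribution of \cite{NNG},
\begin{equation}\label{eq:prob}
p_T=\frac{W_T}{\binom{N-1}{\tau-1}W},
\end{equation}
which for $\tau=2$ is the one in \cite{FXY}. We realize it by drawing a \emph{leader} $l$ with probability $w_l/W$ and adding $\tau-1$ other agents uniformly at random. Define
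\begin{equation}\label{eq:constants}
\Lambda=\frac{1-q}{qW},\qquad
\pi_i=\mathbf{Prob}[i\in T]=q(1+\Lambda w_i),\qquad
M_i=\Big(\frac1{L_i}+\frac1\Lambda\Big)^{-1}=\frac{q\Lambda}{\pi_i}.
\end{equation}
Note that $\Lambda$ is at most the harmonic mean $N/W$ of the $L_i$ divided by $\tau-1$. We write $\|x\|_M^2=\sum_iM_i\|x_i\|^2$ and $\|x\|_L^2=\sum_{i:L_i<\infty}L_i\|x_i\|^2$.

We consider two updates $x\mapsto x^+$. Both will be applied only to strongly convex objectives, so they are well defined.

\begin{algorithm}[H]
\caption{Group minimization (one iteration)}\label{alg:exact}
\begin{algorithmic}
\STATE 1. Draw a group $T$ with probability $p_T$.
\STATE 2. Let $x^+$ minimize $f(y)$ over all $y\in S$ with $y_i=x_i$ for $i\notin T$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Proximal group step (one iteration)}\label{alg:prox}
\begin{algorithmic}
\STATE 1. Draw a group $T$ with probability $p_T$ and put $h=W_T$.
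\STATE 2. For $i\in T$, set $y_i=x_i$ and $g_i=\nabla f_i(x_i)$ (or $g_i=0$ if $w_i=0$). Set $\lambda=\frac1h\sum_{i\in T}w_ig_i$.
\STATE 3. Repeat $\tau$ times: draw $i\in T$ uniformly and independently, and set
\[
y_i'=\arg\min_{z}\Big\{f_i(z)-\ip{\lambda}{z}+\frac{\|z-y_i\|^2}{2h}\Big\},\qquad
\lambda\leftarrow\lambda-\frac{y_i'-y_i}{h},\qquad y_i\leftarrow y_i'.
\]
\STATE 4. Set $x_i^+=\frac12y_i+\frac12\big(x_i+w_i(\lambda-g_i)\big)$ for $i\in T$, and $x_i^+=x_i$ otherwise.
\end{algorithmic}
\end{algorithm}

Both updates preserve feasibility and never increase $f$. Whenever Algorithm \ref{alg:prox} is used, we assume $q\le1/2$. To treat the two together, we set
\[
c=1\ \text{ for Algorithm \ref{alg:exact}},\qquad c=\tfrac1{12}\ \text{ for Algorithm \ref{alg:prox}}.
\]

\begin{theorem}\label{thm:linear}
Suppose that $\mu>0$, and let
\begin{equation}\label{eq:gamma}
\gamma=q\min_i\frac{1+\Lambda/L_i}{1+\Lambda/\mu_i},\qquad
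\hat\gamma=q\min\Big\{1,\ \mu\sum_{i=1}^N\frac{\pi_i}{L_i}\Big\}.
\end{equation}
Then the iterates of either algorithm satisfy, for all $k\ge0$,
\[
\E[\Delta(x^k)]\le\big(1-c\max\{\gamma,\hat\gamma/5\}\big)^k\Delta(x^0).
\]
\end{theorem}

By Markov's inequality, $\Delta(x^k)\le\epsilon$ then holds with probability at least $1-\rho$ once $k\ge(c\gamma)^{-1}\log(\Delta(x^0)/(\epsilon\rho))$. In the \emph{homogeneous case}, where $\mu_i=\mu$ and $L_i=L=\kappa\mu$ for all $i$, we have
\begin{equation}\label{eq:homog}
\frac1\gamma=\frac N\tau+\frac{\kappa(N-\tau)}{\tau(\tau-1)}.
\end{equation}

The next theorem shows that these rates are sharp for Algorithm \ref{alg:exact}. Fix $N,\tau,n$, the constants $L_i$, and a common convexity parameter $\mu_i=\mu\in(0,\min_iL_i]$. Let $\Gamma$ be the infimum of $(f(x^0)-\E[f(x^1)])/\Delta(x^0)$ for Algorithm \ref{alg:exact}, over all costs and nonoptimal initial points satisfying Assumption \ref{ass}.

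\begin{theorem}\label{thm:sharp}
The worst-case fraction $\Gamma$ satisfies the following.
\begin{enumerate}
\item[(i)] If $n\ge N-1$ and $q\le1/2$, then $\hat\gamma/5\le\Gamma\le2\hat\gamma$.
\item[(ii)] In the homogeneous case with $n\ge N-1$, we have $\Gamma=\gamma$. Moreover, there is an instance on which $k\le1/(3\gamma)$ group minimizations leave $\Delta(x^k)\ge\Delta(x^0)/4$, however the groups are chosen.
\item[(iii)] In the homogeneous case with $1\le n\le N-1$,
\[
\max\{\gamma,\beta\}\le\Gamma\le8\gamma+\beta,\qquad\text{where }\ \beta=\binom{\tau}{n+1}\Big/\binom{N}{n+1}.
\]
\end{enumerate}
In each case, if the stated upper bound $\bar\gamma$ on $\Gamma$ is less than $1$, then some instance satisfies $\E[\Delta(x^k)]\ge(1-\bar\gamma)^{2k}\Delta(x^0)>0$ for all $k$.
\end{theorem}

The last two theorems apply the algorithms to separable objectives of the form $f+\frac\delta2\|\cdot-y\|_M^2$ with $0<\delta\le1$. For these we use the Lipschitz constants $2L_i$, which are valid because $M_i\le L_i$. This leaves \eqref{eq:prob} unchanged. The weights $M_i$ always refer to the original problem.

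\begin{theorem}\label{thm:convex}
Let $\mu\ge0$, $\tilde R_M=\min_{x^*\in X^*}\|x^0-x^*\|_M$, and $\delta_k=6/(6+cqk)$. Obtain $x^{k+1}$ from $x^k$ by one iteration applied to $f+\frac{\delta_k}2\|\cdot-x^0\|_M^2$. Then for all $k\ge0$,
\[
\E[\Delta(x^k)]\le\delta_k\tilde R_M^2+\delta_k^2\,\Delta(x^0).
\]
\end{theorem}

\begin{theorem}\label{thm:accel}
Suppose that $\mu>0$, and let
\[
\sigma=\min\Big\{1,\min_i\frac{\mu_i}{M_i}\Big\},\qquad
\alpha=\sqrt{\frac{\sigma}{1+\sigma}},\qquad
J=\Big\lceil\frac3{cq}\log\frac{48}{\alpha^2}\Big\rceil.
\]
Set $\bar x^{-1}=\bar x^0=x^0$ and $y^t=\bar x^t+\frac{1-\alpha}{1+\alpha}(\bar x^t-\bar x^{t-1})$. Obtain $\bar x^{t+1}$ from $\bar x^t$ by $J$ iterations applied to $f+\frac12\|\cdot-y^t\|_M^2$. Then for all $t\ge0$,
\[
\E[\Delta(\bar x^t)]\le2(1-\alpha/4)^t\Delta(x^0).
\]
\end{theorem}

We now compare these bounds with the earlier ones.

First, consider smooth and strongly convex costs, and let $\mu_f=\min_i\mu_i/L_i$. The gradient step has contraction factor $1-q\mu_f$ \cite[Section 3]{NNG}, improved for pairs to $1-2q\mu_f/(1+\mu_f)$ in \cite[Theorem 1]{FXY}. We always have $\gamma\ge q\mu_f$. In fact, $\gamma$ is the quantity $q\mu_f$ computed for the Moreau envelopes $\min_z\{f_i(z)+\frac\Lambda2\|z-\cdot\|^2\}$, whose constants are $(1/\mu_i+1/\Lambda)^{-1}$ and $M_i$. In the homogeneous case with $\tau\le\min\{\kappa,N/2\}$, the iteration bounds are as follows, up to absolute constants and the factor $\log(1/\epsilon)$.
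\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|l}
 & gradient step & Algorithms \ref{alg:exact} and \ref{alg:prox}\\ \hline
plain & $N\kappa/\tau$ \quad\cite{NNG,FXY} & $N\kappa/\tau^2$\\
accelerated & $N\sqrt\kappa/\tau$ \quad\cite{NT} & $(N\sqrt\kappa/\tau^{3/2})\log(2\kappa/\tau)$
\end{tabular}
\end{center}
The order $N\kappa/\tau$ is sharp for the gradient step (Remark \ref{rem:gradient}). Algorithm \ref{alg:prox} makes at most $2\tau$ oracle calls per iteration, so the total number of calls drops from $N\kappa$ to $N\kappa/\tau$. In exchange, it requires the proximal maps of the $f_i$ and evaluates them sequentially within the group.

Second, consider smooth convex costs. For pairs, \cite[Theorem 1]{FXY} gives the bound $\tilde R_L^2/(1+qk)$, where $\tilde R_L=\min_{x^*\in X^*}\|x^0-x^*\|_L$. For general $\tau$, \cite{NNG} gives $O(NR^2/(\tau k))$ with a level-set radius $R\ge\tilde R_L$. If the $L_i$ are equal, then $\tilde R_M^2\le\tilde R_L^2/\tau$. Also $\Delta(x^0)\le\tilde R_L^2/2$ by \cite[Lemma 3.3]{FXY}. Hence Theorem \ref{thm:convex} gives $O(N\tilde R_L^2/(\tau^2k))$ for $k\ge N$.

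Third, unequal constants yield an improvement even for pairs. Suppose that half of the agents have $L_i\le L$. Then $\Lambda\le2L$, so $O(N(L/\mu)\log(1/\epsilon))$ pair updates suffice, whatever the remaining $L_i$ are. The bounds of \cite{NNG,FXY} diverge as soon as one $L_i$ tends to infinity. In particular, Theorem \ref{thm:convex} gives a bound of the type sought in \cite[Section 4]{FXY} for composite problems, provided that one agent is smooth. The composite results of \cite{NP,Reddi} need no smooth agent, but they assume coordinatewise separable nonsmooth terms and carry a factor $N^2$.

\section{Proofs of main results}\label{sec:proofs}

To bound the progress of an iteration, we compare it with a random trade $u+v$ inside the group. The part $u$ moves agents toward a solution and is controlled by convexity. The part $v$ restores feasibility and is controlled by smoothness.

\subsection{Preliminary results}

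Let $u,v\in\R^{nN}$ be functions of the random group $T$ and its leader. We call $(u,v)$ \emph{admissible} if
\begin{itemize}
\item $u_i=v_i=0$ for $i\notin T$, and $u+v\in S$;
\item $v_i=0$ whenever $L_i=\infty$, and $\E[v_i\mid u_i]=0$ for every $i$.
\end{itemize}
For $d\in\R^{nN}$ we write $d_T=\sum_{i\in T}d_i$.

\begin{lemma}\label{lem:variance}
Let $d\in S$. Put $u_i=v_i=0$ for $i\notin T$, and
\[
u_i=\frac{d_i}{\pi_i},\qquad v_i=w_i\Big(\frac{\Lambda d_i}{\pi_i}-\frac{d_T}{qW_T}\Big)\qquad\text{for }i\in T.
\]
Then $(u,v)$ is admissible, and
\begin{equation}\label{eq:variance}
\E\|v\|_L^2\le\Lambda\sum_i\frac{\|d_i\|^2}{\pi_i},\qquad
\E\frac{\|u\|^2}{W_T}\le\frac{\Lambda}{1-q}\sum_i\frac{\|d_i\|^2}{\pi_i}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:constants},
\begin{equation}\label{eq:projection}
q(u_i+v_i)=d_i-\frac{w_i}{W_T}d_T\qquad(i\in T),
\end{equation}
so $u+v\in S$. Let $Z=\binom{N-1}{\tau-1}$. Each agent lies in $Z$ groups and each pair of agents lies in $qZ$ groups. Since $d\in S$, it follows that
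\begin{equation}\label{eq:count}
\sum_{T\ni i}d_T=(1-q)Zd_i,\qquad
\sum_T\|d_T\|^2=\sum_i\Big\langle d_i,\sum_{T\ni i}d_T\Big\rangle=(1-q)Z\|d\|^2.
\end{equation}
Put $\zeta=d_T/(qW_T)$. If $w_i=0$, then $v_i=0$. If $w_i>0$, every group containing $i$ has $W_T>0$, and
\[
\E[\zeta\mid i\in T]=\frac1{\pi_i}\sum_{T\ni i}\frac{d_T}{qZW}=\frac{\Lambda d_i}{\pi_i}.
\]
Thus $\E[v_i\mid i\in T]=0$. As $u_i$ depends only on whether $i\in T$, the pair is admissible.

The second identity in \eqref{eq:count} gives
\[
\E[W_T\|\zeta\|^2]=\sum_{T:W_T>0}\frac{\|d_T\|^2}{q^2ZW}\le\frac\Lambda q\|d\|^2.
\]
Therefore
\begin{align*}
\E\|v\|_L^2&=\sum_iw_i\pi_i\Big(\E[\|\zeta\|^2\mid i\in T]-\frac{\Lambda^2\|d_i\|^2}{\pi_i^2}\Big)
=\E[W_T\|\zeta\|^2]-\sum_i\frac{w_i\Lambda^2}{\pi_i}\|d_i\|^2\\
&\le\Lambda\sum_i\Big(\frac1q-\frac{\Lambda w_i}{\pi_i}\Big)\|d_i\|^2
=\Lambda\sum_i\frac{\|d_i\|^2}{\pi_i}.
\end{align*}
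The other bound in \eqref{eq:variance} follows from $\E[\mathbf 1_{i\in T}/W_T]\le1/W$ and $\pi_i\ge q$.
\end{proof}

For finite $L_i$, the right side of \eqref{eq:projection} is the projection of $d$ onto the trades of $T$ in the norm $\|\cdot\|_L$. The resulting identity $\E[u+v]=d$ is \cite[Lemma 3.2]{FXY} when $\tau=2$, and a matrix form for general $\tau$ appears in \cite[Section 3.3]{NNG}. The additional information we need is \eqref{eq:variance}.

The inner loop of Algorithm \ref{alg:prox} is a randomized coordinate method. In the next lemma we analyze it by Nesterov's second technique, in the form given in \cite{LuXiao}.

\begin{lemma}\label{lem:step}
Let $x\in S$ with $f(x)<\infty$. Both algorithms return $x^+\in S$ with $f(x^+)\le f(x)$. For every admissible pair $(u,v)$, Algorithm \ref{alg:exact} satisfies
\begin{equation}\label{eq:step1}
\E[f(x^+)]-f(x)\le\E\Big[f(x+u)-f(x)+\frac12\|v\|_L^2\Big],
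\end{equation}
and Algorithm \ref{alg:prox} satisfies
\begin{equation}\label{eq:step2}
\E[f(x^+)]-f(x)\le\frac14\,\E\Big[f(x+u)-f(x)+\frac12\|v\|_L^2+\frac{\|u\|^2}{2W_T}\Big].
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $f(x+u)<\infty$ almost surely. In Algorithm \ref{alg:exact}, both $x$ and $x+u+v$ are feasible for the subproblem. For $L_i<\infty$,
\[
f_i(x_i+u_i+v_i)\le f_i(x_i+u_i)+\ip{\nabla f_i(x_i+u_i)}{v_i}+\frac{L_i}2\|v_i\|^2,
\]
and the inner product has mean zero. For $L_i=\infty$ we have $v_i=0$. Summing over $i$ gives \eqref{eq:step1}.

For Algorithm \ref{alg:prox}, condition on $T$ and its leader. Write $f_T(y)=\sum_{i\in T}f_i(y_i)$ and $\bar g=\frac1h\sum_{i\in T}w_ig_i$. For $s\in\R^n$ let
\[
\psi(s)=\min\Big\{\sum_{i\in T}\ip{g_i}{\nu_i}+\frac12\|\nu\|_L^2:\ \nu_T=-s,\ \ \nu_i=0\text{ if }i\notin T\text{ or }w_i=0\Big\}.
\]
The minimizer is $\nu_i=w_i(\bar g-s/h-g_i)$ for $i\in T$. Hence $\psi$ is quadratic with $\nabla\psi(s)=s/h-\bar g$, and clearly $\psi(0)\le0$. Define
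\[
\Phi(y)=f_T(y)+\psi(y_T-x_T).
\]
Throughout step 3 we have $\lambda=\bar g-(y_T-x_T)/h=-\nabla\psi(y_T-x_T)$. So step 4 averages $y$ and $x+\nu$, where $\nu$ attains $\psi(y_T-x_T)$. This shows that $x^+\in S$. By convexity and smoothness, the final $y$ satisfies
\begin{equation}\label{eq:average}
f_T(x^+)\le\tfrac12f_T(y)+\tfrac12f_T(x+\nu)\le\tfrac12f_T(x)+\tfrac12\Phi(y).
\end{equation}

An inner step $y\mapsto y'$ with index $i$ minimizes $\Phi$ exactly in block $i$. Indeed, replacing $y_i$ by $\xi$ changes $\Phi$ by
\[
f_i(\xi)-f_i(y_i)-\ip{\lambda}{\xi-y_i}+\frac1{2h}\|\xi-y_i\|^2.
\]
Thus $\Phi$ never increases. Since $\Phi(x)\le f_T(x)$, \eqref{eq:average} gives $f(x^+)\le f(x)$.

Now let $z=x+u$ and $V(y)=\Phi(y)+\frac1{2h}\sum_{i\in T}\|y_i-z_i\|^2$. The last displayed function is $(1/h)$-strongly convex in $\xi$. Comparing its minimizer with $\xi=z_i$ yields
\[
V(y')-V(y)\le f_i(z_i)-f_i(y_i)-\ip{\lambda}{z_i-y_i}.
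\]
By convexity of $\psi$, the average of the right side over $i\in T$ is at most $(\Phi(z)-\Phi(y))/\tau$. Sum over the $\tau$ inner steps, and use $V\ge\Phi$ and the monotonicity of $\Phi$. For the final $y$ this gives
\[
2\,\E[\Phi(y)]\le\Phi(x)+\Phi(z)+\frac{\|u\|^2}{2h}.
\]
Here $\Phi(x)\le f_T(x)$, and taking $\nu=v$ in the definition of $\psi$ shows that
\[
\Phi(z)\le f_T(x+u)+\sum_{i:L_i<\infty}\ip{\nabla f_i(x_i)}{v_i}+\frac12\|v\|_L^2.
\]
Insert these bounds in \eqref{eq:average} and average over $T$ and its leader. Since $\E[v_i]=0$, we obtain \eqref{eq:step2}.
\end{proof}

The lower bounds use one family of instances. Let $b\in S$ be nonzero, with each $b_i$ either a unit vector or zero. Set
\begin{equation}\label{eq:instance}
f_i(z)=\frac\mu2\ip{z}{b_i}^2+\frac{L_i}2\big\|z-\ip{z}{b_i}b_i\big\|^2,\qquad x^0=b,
\end{equation}
with the convention $\infty\cdot0=0$. For $0<\mu\le\min_iL_i$, Assumption \ref{ass} holds with $\mu_i=\mu$, and $f^*=0$. Let $G_T$ be the fraction of $f(x^0)$ removed when the group $T$ minimizes its cost starting from $x^0$.

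\begin{lemma}\label{lem:lower}
For the instance \eqref{eq:instance}, every group $T$, and every $\lambda\in\R^n$,
\begin{equation}\label{eq:dual}
G_Tf(x^0)\le\sum_{i\in T}\Big[\frac{(\ip{\lambda}{b_i}-\mu\|b_i\|^2)^2}{2\mu}+\frac{w_i}2\big(\|\lambda\|^2-\ip{\lambda}{b_i}^2\big)\Big].
\end{equation}
Algorithm \ref{alg:exact} satisfies $\E[f(x^k)]\ge(1-\E[G_T])^{2k}f(x^0)$. If it is run with any groups $T_0,\dots,T_{k-1}$ such that $\sum_mG_{T_m}\le1/3$, then $f(x^k)\ge f(x^0)/4$.
\end{lemma}

\begin{proof}
The convex conjugate of $f_i$ is $\varphi_i(\lambda)=\frac1{2\mu}\ip{\lambda}{b_i}^2+\frac{w_i}2(\|\lambda\|^2-\ip{\lambda}{b_i}^2)$. If $y_T=b_T$, then $\sum_{i\in T}f_i(y_i)\ge\sum_{i\in T}(\ip{\lambda}{b_i}-\varphi_i(\lambda))$. Subtracting this from $\sum_{i\in T}f_i(b_i)$ gives \eqref{eq:dual}.

On the linear space $S\cap\operatorname{dom}f$, define an inner product by $(x,x)=f(x)/f(x^0)$. Let $Q_T$ be the orthogonal projector onto the vectors supported on $T$. Group minimization is the map $I-Q_T$, and $G_T=(x^0,Q_Tx^0)$. With $Q=\E[Q_T]$ we have $\E[x^k]=(I-Q)^kx^0$. Applying Jensen's inequality first to $x^k$ and then to the spectral decomposition of $Q$ gives
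\[
\E[(x^k,x^k)]\ge(x^0,(I-Q)^{2k}x^0)\ge(1-\E[G_T])^{2k}.
\]
For the last claim let $r=(x^k,x^k)^{1/2}\le1$. The squared lengths of the steps $Q_{T_m}x^m$ sum to $1-r^2$. By the Cauchy--Schwarz inequality,
\[
1-r\le(x^0,x^0-x^k)=\sum_m(Q_{T_m}x^0,Q_{T_m}x^m)\le\sqrt{(1-r^2)/3}.
\]
Hence $r\ge1/2$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:linear}--\ref{thm:accel}}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
It suffices to bound the expected decrease in one iteration from a feasible point $x$ with $f(x)<\infty$. Let $x^*$ be the solution and $d=x^*-x$. For $a\in[0,1]$, strong convexity gives
\begin{equation}\label{eq:sc}
f_i(x_i+ad_i)-f_i(x_i)\le a\big(f_i(x_i^*)-f_i(x_i)\big)-\frac{\mu_i}2a(1-a)\|d_i\|^2.
\end{equation}
As in the analysis of dual coordinate ascent \cite{SDCA,SDNA}, we choose step lengths for which the last term cancels the quadratic errors. We do this for two admissible pairs.

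\emph{First pair.} Take $(\theta u,\theta v)$ with $(u,v)$ from Lemma \ref{lem:variance} and $0<\theta\le\min_i\pi_i$. Put $a_i=\theta/\pi_i$. By \eqref{eq:sc} and \eqref{eq:variance},
\[
\E\Big[f(x+\theta u)-f(x)+\frac12\|\theta v\|_L^2\Big]
\le-\theta\Delta(x)+\frac\theta2\sum_i\big(\Lambda a_i-\mu_i(1-a_i)\big)\|d_i\|^2.
\]
By \eqref{eq:constants}, $\gamma=\min_i\pi_i\mu_i/(\mu_i+\Lambda)$. So for $\theta=\gamma$ every term of the sum is nonpositive, and \eqref{eq:step1} gives an expected decrease of at least $\gamma\Delta(x)$. For Algorithm \ref{alg:prox}, since $q\le1/2$, the additional term in \eqref{eq:step2} is accounted for by replacing $\Lambda a_i$ with $3\Lambda a_i$. Taking $\theta=\gamma/3$ gives an expected decrease of at least $\gamma\Delta(x)/12$.

\emph{Second pair.} Condition on the leader $l$ and put $t=\mu w_l/3\le1/3$. Let
\[
u_i=td_i\quad(i\in T\setminus\{l\}),\qquad u_l=qtd_l,\qquad v_l=-u_T,
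\]
with all other blocks zero. Then $\E[u\mid l]=qtd\in S$, so $\E[v_l\mid l]=0$. Since $u_l$ is determined by $l$, the pair is admissible.

Given $l$, the indicators of the events $i\in T$, $i\ne l$, have variance $q(1-q)$ and covariance $-q(1-q)/(N-2)$. Their covariance matrix has largest eigenvalue $q(N-\tau)/(N-2)\le q$. Therefore $\E[\|v_l\|^2\mid l]\le qt^2\|d\|^2$. Also $\E[\|u\|^2\mid l]\le qt^2\|d\|^2$ and $W_T\ge w_l$. Together with \eqref{eq:sc}, these give
\begin{align*}
\E\Big[f(x+u)-f(x)+\frac12\|v\|_L^2+\frac{\|u\|^2}{2W_T}\ \Big|\ l\Big]
&\le-qt\Delta(x)+qt\Big(L_lt-\frac{\mu(1-t)}2\Big)\|d\|^2\\
&\le-qt\Delta(x).
\end{align*}
After averaging over $l$, Lemma \ref{lem:step} gives an expected decrease of at least $c\gamma'\Delta(x)$, where $\gamma'=\frac{q\mu}{3W}\sum_iw_i^2$.

Finally, $\gamma\ge q\mu/(\mu+\Lambda)\ge\frac q2\min\{1,\mu qW\}$, while $\sum_i\pi_iw_i\le qW+\sum_iw_i^2/W$. Hence
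\[
\max\{\gamma,\gamma'\}\ge\tfrac25\gamma+\tfrac35\gamma'\ge\hat\gamma/5.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Theorem \ref{thm:linear} gives $\Gamma\ge\max\{\gamma,\hat\gamma/5\}$. For each upper bound $\bar\gamma$ we exhibit an instance \eqref{eq:instance} with $\E[G_T]\le\bar\gamma$. The final assertion of the theorem then follows from Lemma \ref{lem:lower}.

\emph{Parts (i) and (ii).} Let $b_1,\dots,b_N$ be the vertices of a regular simplex on the unit sphere, so that $\ip{b_i}{b_j}=-1/(N-1)$ for $i\ne j$. Then $f(x^0)=N\mu/2$, $\ip{b_T}{b_i}=1-q$ for $i\in T$, and $\|b_T\|^2=\tau(1-q)$. Take $\lambda=t\mu b_T/(1-q)$ in \eqref{eq:dual}. Using $\tau-1+q=qN$, we find, for $W_T>0$,
\[
G_T\le\min_{t\in\R}\Big\{\frac\tau N(1-t)^2+\frac{q\mu W_T}{1-q}t^2\Big\}
=\Big(\frac N\tau+\frac{1-q}{q\mu W_T}\Big)^{-1}.
\]
If $q\le1/2$, this is at most $2q\min\{1,\mu W_T\}$, because $\tau/N\le2q$. Since $\E[W_T]=\sum_i\pi_i/L_i$, Jensen's inequality gives $\E[G_T]\le2\hat\gamma$. This proves (i). In the homogeneous case $\mu W_T=\tau/\kappa$, so $G_T\le\gamma$ for every group by \eqref{eq:homog}. This and the last claim of Lemma \ref{lem:lower} prove (ii).

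\emph{Upper bound in (iii).} Let $r=n+1$. Let $b_1,\dots,b_r$ be the vertices of a regular simplex on the unit sphere of $\R^n$, and let the other $b_i$ be zero. Then $f(x^0)=r\mu/2$. Put $j=|T\cap\{1,\dots,r\}|$. The choice $\lambda=0$ in \eqref{eq:dual} gives $G_T\le j/r$, so $\E[G_T]\le\tau/N$.

If $j<r$, take $\lambda=\mu nb_T/(r-j)$. Then $\ip{\lambda}{b_i}=\mu\|b_i\|^2$ for $i\in T$ and $\|\lambda\|^2=\mu^2nj/(r-j)$, so
\[
G_T\le\frac\tau\kappa\cdot\frac j{r-j}\le\frac{2\tau}\kappa\cdot\frac j{r-j+1}.
\]
The group is uniformly distributed, so $j=r$ has probability $\beta$. By Vandermonde's identity,
\[
\E\Big[\frac j{r-j+1}\Big]=\binom N\tau^{-1}\sum_{m=1}^r\binom r{m-1}\binom{N-r}{\tau-m}
\le\binom N\tau^{-1}\binom N{\tau-1}=\frac\tau{N-\tau+1}.
\]
Combining these estimates with $\tau\le2(\tau-1)$ and \eqref{eq:homog}, we obtain
\[
\E[G_T]\le\beta+4\min\Big\{\frac\tau N,\frac{\tau(\tau-1)}{\kappa(N-\tau)}\Big\}\le\beta+8\gamma.
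\]

\emph{Lower bound in (iii).} It remains to prove $\Gamma\ge\beta$. We use a conformal decomposition, as in \cite{TY,NP}. For any instance let $x=x^0$ and $d=x^*-x$. The cone $\{t\in\R_+^N:\sum_it_id_i=0\}$ is defined by $n$ equations, so its extreme rays have at most $n+1$ nonzero entries. It contains the all-ones vector, which is therefore a finite sum $\sum_mt^m$ of vectors in the cone with at most $n+1$ nonzero entries each. The numbers $\omega_m=\sum_it_i^m(f_i(x_i)-f_i(x_i^*))$ sum to $\Delta(x)$.

Given $T$, let $t$ be the sum of those $t^m$ that are supported in $T$ and have $\omega_m>0$. Then $0\le t_i\le1$, and $(x_i+t_id_i)_i$ is feasible for the group. By convexity, this point lowers $f$ by at least the sum of the corresponding $\omega_m$. Each support lies in $T$ with probability at least $\beta$. So the expected decrease is at least $\beta\sum_m\max\{\omega_m,0\}\ge\beta\Delta(x)$.
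\end{proof}

\begin{remark}\label{rem:gradient}
\normalfont On the instance in part (ii), the gradient step of \cite{NNG} is a random linear map. It subtracts from $x$ the projection \eqref{eq:projection} of $\nabla f(x)/L$. Since $\nabla f(b)=\mu b\in S$, its mean sends $b$ to $(1-q/\kappa)b$. Jensen's inequality gives $\E[\Delta(x^k)]\ge(1-q/\kappa)^{2k}\Delta(x^0)$. So no analysis of that method can give a quadratic speedup.
\end{remark}

For the remaining proofs we record a consequence of Theorem \ref{thm:linear}. Let $F=f+\frac\delta2\|\cdot-y\|_M^2$ with $0<\delta\le1$, and let $F^*=\min_SF$. Doubling the $L_i$ doubles $\Lambda$ and preserves the $\pi_i$. The $i$th term of $F$ is $\delta M_i$-strongly convex, and $M_i\le\Lambda$. Hence the constant $\gamma$ for $F$ is at least $\min_i\pi_i\delta M_i/(\delta M_i+2\Lambda)\ge q\delta/3$. One iteration applied to $F$ therefore satisfies
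\begin{equation}\label{eq:reg}
\E[F(x^+)]-F^*\le\Big(1-\frac{cq\delta}3\Big)\big(F(x)-F^*\big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
The argument is a version of the regularization in \cite{Nesterov12} with a decreasing weight. Let $F_k=f+\frac{\delta_k}2\|\cdot-x^0\|_M^2$, $e_k=\E[F_k(x^k)]-f^*$, and $\theta_k=cq\delta_k/6$. We have $F_{k+1}\le F_k$ and $\min_SF_k\le f^*+\frac{\delta_k}2\tilde R_M^2$. So \eqref{eq:reg} gives
\[
e_{k+1}\le(1-2\theta_k)e_k+\theta_k\delta_k\tilde R_M^2.
\]
We claim that $e_k\le\delta_k\tilde R_M^2+\delta_k^2\Delta(x^0)$. This holds for $k=0$, since $e_0=\Delta(x^0)$ and $\delta_0=1$. If it holds for $k$, then
\[
e_{k+1}\le(1-\theta_k)\delta_k\tilde R_M^2+(1-2\theta_k)\delta_k^2\Delta(x^0)
\le\delta_{k+1}\tilde R_M^2+\delta_{k+1}^2\Delta(x^0),
\]
because $\delta_{k+1}=\delta_k/(1+\theta_k)$. The theorem follows from $f\le F_k$.
\end{proof}

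\begin{proof}[Proof of Theorem \ref{thm:accel}]
The outer loop is the inexact accelerated proximal point scheme of \cite{FGKS,LMH}. We include its short analysis. Let $z^t=\bar x^{t-1}+(\bar x^t-\bar x^{t-1})/\alpha$ and
\[
V_t=\Delta(\bar x^t)+\frac\sigma2\|z^t-x^*\|_M^2.
\]
The function $f$ is $\sigma$-strongly convex in $\|\cdot\|_M$. Hence $\frac\sigma2\|x-x^*\|_M^2\le\Delta(x)$ on $S$, and $V_0\le2\Delta(x^0)$.

Condition on the first $t$ outer steps. Let $F=f+\frac12\|\cdot-y^t\|_M^2$, let $p$ minimize $F$ on $S$, and put
\[
\varepsilon=F(\bar x^{t+1})-F(p),\qquad A=z^t-x^*,\qquad B=\bar x^t-x^*,\qquad \xi=(1-\alpha)\bar x^t+\alpha x^*.
\]
Direct calculation gives
\[
y^t-\bar x^t=\frac{\alpha(A-B)}{1+\alpha},\qquad y^t-\xi=\frac{\alpha(A+\alpha B)}{1+\alpha},\qquad \bar x^{t+1}-\xi=\alpha(z^{t+1}-x^*).
\]
Since $\alpha^2/(1+\alpha)=\sigma(1-\alpha)$, convexity of the squared norm yields
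\[
\|y^t-\xi\|_M^2\le\sigma(1-\alpha)\big(\|A\|_M^2+\alpha\|B\|_M^2\big).
\]
Also $\Delta(\xi)\le(1-\alpha)\Delta(\bar x^t)-\frac\sigma2\alpha(1-\alpha)\|B\|_M^2$. Together these give $F(\xi)-f^*\le(1-\alpha)V_t$.

Next, $\frac{1+\sigma}2\|x-p\|_M^2\le F(x)-F(p)$ on $S$, and $F(p)\ge f^*$. Writing $\bar x^{t+1}-\xi=(p-\xi)+(\bar x^{t+1}-p)$ and applying Young's inequality, we obtain
\begin{align*}
V_{t+1}&=\Delta(\bar x^{t+1})+\frac{1+\sigma}2\|\bar x^{t+1}-\xi\|_M^2\\
&\le F(p)-f^*+\varepsilon+\Big(1+\frac\alpha2\Big)\big(F(\xi)-F(p)\big)+\Big(1+\frac2\alpha\Big)\varepsilon\\
&\le\Big(1+\frac\alpha2\Big)\big(F(\xi)-f^*\big)+\frac{4\varepsilon}\alpha
\le\Big(1-\frac\alpha2\Big)V_t+\frac{4\varepsilon}\alpha.
\end{align*}
Since $\alpha^2\le\sigma$, the inner iterations start from the gap
\[
F(\bar x^t)-F(p)\le\Delta(\bar x^t)+\sigma\|A\|_M^2+\sigma\|B\|_M^2\le3V_t.
\]
By \eqref{eq:reg} with $\delta=1$ and the choice of $J$, we have $\E[\varepsilon]\le\alpha^2V_t/16$. Thus $\E[V_{t+1}]\le(1-\alpha/4)V_t$. Taking full expectations and iterating proves the theorem.
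\end{proof}

\section{Conclusions}\label{sec:conclusions}

We determined how much of the optimality gap in \eqref{eq:problem} a random group can remove under the sampling of \cite{NNG,FXY}. In the rate, each constant $L_i$ is replaced by a number that is at most the harmonic mean of all the constants divided by $\tau-1$. This gives a quadratic speedup in the group size and allows nonsmooth agents. One short pass of proximal steps achieves the same order.

Three questions remain open. First, our groups are drawn from the whole population. It would be useful to know which sparse networks contain enough connected groups to retain the quadratic speedup. Second, our lower bounds concern Algorithm \ref{alg:exact} only. We do not know whether the logarithm in Theorem \ref{thm:accel} can be removed, or what the best rate is when agents keep auxiliary variables. Third, the exact value of $\Gamma$ for unequal Lipschitz constants is unknown; Theorem \ref{thm:sharp}(i) locates it within a factor of ten.

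\begin{thebibliography}{99}

\bibitem{Defazio} A. Defazio, A simple practical accelerated method for finite sums, \emph{NIPS}, 2016.

\bibitem{FXY} Q. Fang, M. Xu, and Y. Ying, Faster convergence of a randomized coordinate descent method for linearly constrained optimization problems, arXiv:1709.00982, 2017.

\bibitem{FR} R. Frongillo and M. D. Reid, Convergence analysis of prediction markets via randomized subspace descent, \emph{NIPS}, 2015.

\bibitem{FGKS} R. Frostig, R. Ge, S. Kakade, and A. Sidford, Un-regularizing: approximate proximal point and faster stochastic algorithms for empirical risk minimization, \emph{ICML}, 2015.

\bibitem{LLMY} J. D. Lee, Q. Lin, T. Ma, and T. Yang, Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity, arXiv:1507.07595, 2015.

\bibitem{LMH} H. Lin, J. Mairal, and Z. Harchaoui, A universal catalyst for first-order optimization, \emph{NIPS}, 2015.

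\bibitem{LuXiao} Z. Lu and L. Xiao, On the complexity analysis of randomized block-coordinate descent methods, \emph{Math. Program.} 152 (2015), 615--642.

\bibitem{NNG} I. Necoara, Yu. Nesterov, and F. Glineur, Random block coordinate descent methods for linearly constrained optimization over networks, arXiv:1504.06340, 2015.

\bibitem{NP} I. Necoara and A. Patrascu, A random coordinate descent algorithm for optimization problems with composite objective function and linear coupled constraints, \emph{Comput. Optim. Appl.} 57 (2014), 307--337.

\bibitem{NT} I. Necoara and M. Tak\'a\v{c}, Randomized sketch descent methods for non-separable linearly constrained optimization, arXiv:1808.02530, 2018.

\bibitem{Nesterov12} Yu. Nesterov, Efficiency of coordinate descent methods on huge-scale optimization problems, \emph{SIAM J. Optim.} 22 (2012), 341--362.

\bibitem{SDNA} Z. Qu, P. Richt\'arik, M. Tak\'a\v{c}, and O. Fercoq, SDNA: stochastic dual Newton ascent for empirical risk minimization, arXiv:1502.02268, 2015.

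\bibitem{Reddi} S. Reddi, A. Hefny, C. Downey, A. Dubey, and S. Sra, Large-scale randomized-coordinate descent methods with non-separable linear constraints, arXiv:1409.2617, 2014.

\bibitem{RT16} P. Richt\'arik and M. Tak\'a\v{c}, Parallel coordinate descent methods for big data optimization, \emph{Math. Program.} 156 (2016), 433--484.

\bibitem{RK} A. Rodomanov and D. Kropotov, A randomized coordinate descent method with volume sampling, arXiv:1904.04587, 2019.

\bibitem{SSBD} S. Shalev-Shwartz and S. Ben-David, \emph{Understanding Machine Learning: From Theory to Algorithms}, Cambridge University Press, 2014.

\bibitem{SDCA} S. Shalev-Shwartz and T. Zhang, Stochastic dual coordinate ascent methods for regularized loss minimization, \emph{J. Mach. Learn. Res.} 14 (2013), 567--599.

\bibitem{TY} P. Tseng and S. Yun, Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization, \emph{J. Optim. Theory Appl.} 140 (2009), 513--535.

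\bibitem{WMJ} X. Wu, S. Magn\'usson, and M. Johansson, A new family of feasible methods for distributed resource allocation, arXiv:2103.15207, 2021.

\end{thebibliography}

\end{document}
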